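# Exploration in Model-based Reinforcement Learning with Randomized Ensembles: The Optimal Regret Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of model-based reinforcement learning (MBRL) obtains $\sqrt K$ regret over $K$ episodes by optimistic planning. Practice instead fits an ensemble of randomized models and calls an ordinary planner. Wang and Li (2023) asked whether such ensembles guarantee optimism and the optimal worst-case regret. We show that under general function approximation they do not, and we determine the rate they attain. There are classes of Gaussian nonlinear regulators with eluder dimension $O(d)$ on which optimistic planning has regret $\tilde O(\sqrt{dK})$, while every ensemble method with a polynomial budget has regret $\Omega(d^{1/3}K^{2/3})$. The bound allows arbitrary losses, synthetic data, unlimited planning, and any reward-independent priors tailored to the class. Conversely, a disagreement reward built from logarithmically many randomized models attains $\tilde O(d^{1/3}K^{2/3})$ regret on every class of eluder dimension $d$, with no calibration assumption. With a larger ensemble, the same reward competes with the best possible model-learning algorithm on every finite class.

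## 1 Introduction

An MBRL agent fits a transition model and plans in it. Its worst-case regret guarantees usually rest on optimistic planning, which maximizes the value jointly over policies and plausible models (Kakade et al., 2020). This maximization is rarely implementable. Empirical work fits several randomized models instead, and either samples from them (Chua et al., 2018) or rewards their disagreement (Pathak et al., 2019; Shyam et al., 2019; Sekar et al., 2020). Wang and Li (2023) raised the resulting question:

*Can a randomized ensemble supply the optimism, and with it the optimal worst-case regret, that optimistic planning provides?*

They studied reward randomization for regulators with known features. For general classes they assumed a *calibrated model*, meaning valid pointwise error bars, and suggested estimating these by ensemble disagreement. It remained open whether ensembles can deliver such error bars, and what they achieve otherwise.

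**Contribution.** We answer the question for general function approximation.

- **Lower bound (Theorem 8).** Every ensemble method with a polynomial budget can be forced to incur regret $\Omega(d^{1/3}K^{2/3})$, and its members can all fail to be optimistic. Ensembles therefore cannot supply the calibrated model that $\sqrt K$ analyses assume (Corollary 9).
- **Matching upper bound (Theorem 7).** A logarithmic ensemble with one ordinary planning call per episode attains $\tilde O(d^{1/3}K^{2/3})$. The proof replaces optimism by a *consensus* property: if the members agree under every policy, they are correct.
- **Arbitrary classes (Theorem 10).** Without any structural assumption, disagreement learns the model with the minimax number of episodes, up to a factor $H^2$ and logarithmic factors in the episode count and accuracy.

These are results about oracle and sample complexity. We do not claim that fitting or planning takes polynomial time, or that our dependence on the horizon and on the log-size of the class is tight.

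**Related Work.** Ensembles attain $\sqrt K$ regret in linear bandits (Janz et al., 2026; Hwang and Oh, 2026) and tabular MDPs (Cassel and Rosenberg, 2026). For general classes, the $\sqrt K$ guarantees known to us have one of the following features:

- they are Bayesian (Osband and Van Roy, 2014);
- they assume calibration or anti-concentration (Curi et al., 2020; Ishfaq et al., 2021; Wang and Li, 2023);
- they use confidence widths at all inputs (Wang et al., 2020) or solve a minimax problem over the class (Foster et al., 2021; Chen et al., 2022);
- they favor models with a high optimal value, as optimistic planning and optimistic posterior sampling do (Zhang, 2022; Agarwal and Zhang, 2022).

Zhang (2022) showed that standard Thompson sampling can have poor worst-case regret. Hazan and Koren (2016) and Brukhim et al. (2025) showed that efficient empirical risk minimization does not make online or bandit learning efficient. Our lower bound holds against all class-dependent priors and identifies an exact regret exponent. It does not concern regulators with known features, and we use no result of Wang and Li.

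Our algorithm combines the disagreement reward of Pathak et al. and Shyam et al. with randomized priors (Osband et al., 2018). Our general prior uses the random partitions of Miller et al. (2013). Treating priors as advice follows the study of preprocessing in query complexity (Yao, 1990). Theorem 10 is in the spirit of greedy active learning (Dasgupta, 2004). Its proof uses the reference-model argument of Foster et al., the tempered-posterior analysis of Agarwal and Zhang, and the principle that stability implies generalization (Dwork et al., 2015).

## 2 Background

### 2.1 Reinforcement Learning

The state space $\mathcal S$ is standard Borel, and the action set $\mathcal A$ is finite but arbitrarily large. Episodes have $H$ steps and start from a fixed state $s_1$. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known. A model is a transition kernel $M(\cdot\mid z)$, where $z=(s,a)$. Policies may be randomized and history-dependent. We write

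$$V^\pi(g,M)=\mathbb E^{\pi,M}\sum_{h=1}^H g(z_h).$$

The true model is $M^*$, and $V^*=\max_\pi V^\pi(r,M^*)$. An agent that executes $\pi_1,\dots,\pi_K$ has regret $R(K)=\sum_{k}\bigl(V^*-V^{\pi_k}(r,M^*)\bigr)$.

### 2.2 General Function Approximation

We assume $M^*\in\mathcal M=\{M_\theta\}_{\theta\in\Theta}$, where $N=|\Theta|$ is finite. The notation $\tilde O$ hides powers of $H$ and $\log(NK)$.

Let $D(p,p')=1-\int\sqrt{pp'}$ be the squared Hellinger distance. It is jointly convex, $\sqrt D$ is a metric, and $\mathrm{TV}^2\le 2D$. We write $D_z(M,M')$ for its value on the two transition laws at $z$, and $D_\pi(M,M')$ for its value on the two trajectory laws under $\pi$. Let $\mathrm{dist}(M,M')$ be the supremum over $\pi$ of the total variation distance between these trajectory laws. Then

$$|V^\pi(r,M)-V^\pi(r,M')|\le H\,\mathrm{dist}(M,M').$$

**Definition 1 (Eluder Dimension; Russo and Van Roy, 2013).** A sequence $z_1,\dots,z_n$ is an *eluder sequence* if there are $u\ge 1/(KH)$ and pairs $M_i,M_i'\in\mathcal M$ such that

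$$D_{z_i}(M_i,M_i')>u\ge\sum_{j<i}D_{z_j}(M_i,M_i')\qquad\text{for all } i.$$

The eluder dimension is the maximal length of such a sequence.

### 2.3 Ensemble Methods

An ensemble method reaches the model class by fitting models to data.

**Definition 2 (Ensemble Method).** An ensemble method with budget $B$ has two parts.

1. **Priors.** These are random functions $\rho_1,\dots,\rho_B:\Theta\to\mathbb R$. Their joint law may depend arbitrarily on $\mathcal M,s_1,H,K$, but not on $r$ or on which model is true.
2. **An agent.** It is randomized, knows $\mathcal S,\mathcal A,s_1,H,K,r,\Theta$ and a bound on the eluder dimension, and has unlimited computation. It accesses $\mathcal M$ and the priors through *training calls*. A call specifies a finite set $Z$ of state-action pairs, weights $\alpha\in\mathbb R^B$, and any loss $\ell$ with values in $\mathbb R\cup\{+\infty\}$. It returns
$$\hat\theta=\operatorname*{argmin}_{\theta\in\Theta}\ \ell\bigl(\theta,(M_\theta(\cdot\mid z))_{z\in Z}\bigr)+\sum_{j=1}^B\alpha_j\rho_j(\theta)$$
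together with the entire kernel $M_{\hat\theta}$. Ties are broken by a fixed order.

In every run, at most $B$ calls are made, and at most $B$ distinct state-action pairs are executed or listed in calls.

The definition covers bootstrapping, label noise, random regularizers, and fitting on imagined or adversarially labeled data. It covers posterior sampling with any prior and temperature, by adding Gumbel noise to $\ell$. The losses may depend on the reward.

The returned models may be used in any way. Examples are Thompson sampling, maximizing over members, and planning with disagreement bonuses or randomized rewards.

## 3 Exploration with Randomized Priors

Put $\Lambda=\log(20NK)$ and $\beta=8\Lambda$. Let $\mathcal D_k$ be the multiset of transitions from the first $k-1$ episodes, and let $L_k(M)$ be their negative log-likelihood under $M$.

**Algorithm 1 (Planning with Ensemble Disagreement).** Draw $m$ independent copies $\rho_1,\dots,\rho_m$ of a random prior $\rho$. For $k=1,\dots,K$:

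**(i) Model Fitting.** For each $j\in[m]$, set $M^k_j=\operatorname{argmin}_{M\in\mathcal M}\{L_k(M)-\beta\rho_j(M)\}$.

**(ii) Planning.** Form the mean model and the disagreement,
$$\bar M_k=\frac1m\sum_jM_j^k,\qquad b_k(z)=\frac1{m^2}\sum_{i,j}D_z(M^k_i,M^k_j).$$
Let $\pi_k$ maximize $V^\pi(r+\lambda b_k,\bar M_k)$.

**(iii) Interaction.** Execute $\pi_k$ and record the trajectory.

This is an ensemble method with budget $K\max\{m,H\}$.

### 3.1 Design of Randomized Priors

Fix $\epsilon\in(0,1]$ and $\kappa\ge1$. Let $\mathcal B(M_0)=\{M'\in\mathcal M:\mathrm{dist}(M',M_0)\le\epsilon\}$.

**Condition 3 (Separation).** The prior $\rho$ takes values in $[0,1]$. For all $M,M_0\in\mathcal M$ with $\mathrm{dist}(M,M_0)>\kappa\epsilon$, with probability at least $1/8$,
$$\rho(M)\ge \tfrac12+\max_{M'\in\mathcal B(M_0)}\rho(M').$$

**Example 4 (Any Class).** For each $c\in\mathcal M$, draw independently a standard Gumbel variable $G_c$ and a fair bit $\xi_c$. Set
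$$\mathrm{ctr}(M)=\operatorname*{argmax}_{c\in\mathcal M}\{G_c-\mathrm{dist}(M,c)/(4\epsilon)\},\qquad \rho(M)=\xi_{\mathrm{ctr}(M)}.$$
Condition 3 holds with $\kappa=8\log(20N)$.

This prior always exists, but it is expensive to evaluate. For identifiable parameterizations, one random Fourier feature (Rahimi and Recht, 2007) of the weights suffices.

**Example 5 (Identifiable Parameters).** Suppose $\Theta\subset\mathbb R^p$ and $\mu_1\|\theta-\theta'\|\le\mathrm{dist}(M_\theta,M_{\theta'})\le\mu_2\|\theta-\theta'\|$. Draw $g\sim\mathcal N(0,I_p)$ and an independent uniform phase $\varphi$. Let $\rho(M_\theta)$ be
$$\frac12+\cos\Bigl(\frac{\mu_1\langle g,\theta\rangle}{100\sqrt p\,\epsilon}+\varphi\Bigr)$$
clipped to $[0,1]$. Condition 3 holds with $\kappa=400\sqrt p\,\mu_2/\mu_1$.

Both examples are verified in §B.2.

## 4 Theoretical Analysis

### 4.1 Consensus

The members need not disagree at the inputs where they are wrong. However, if they are wrong, some policy makes them disagree.

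**Lemma 6 (Consensus).** Assume Condition 3 and let $m=\lceil8\Lambda\rceil$. With probability at least $1-1/K$, the following holds for every $k$: if all members lie in $\mathcal B(M_1^k)$, then $\mathrm{dist}(M_1^k,M^*)\le\kappa\epsilon$.

*Proof.* See §A.1.

### 4.2 Regret Analysis

**Theorem 7 (Upper Bound).** Let $\mathcal M$ have eluder dimension at most $d\ge1$, and put $\Gamma=1+d(5\Lambda\log(KH)+H)$. Under Condition 3, Algorithm 1 with $m=\lceil8\Lambda\rceil$ and $\lambda=96mH/\epsilon^2$ satisfies
$$\mathbb E[R(K)]=O\bigl(KH\kappa\epsilon+H^2\Lambda\Gamma/\epsilon^2\bigr).$$
With the prior of Example 4 and $\epsilon=\min\{1,(H\Lambda\Gamma/(\kappa K))^{1/3}\}$,
$$\mathbb E[R(K)]=O\bigl(H^{5/3}\,d^{1/3}K^{2/3}\log^{5/3}(2NKH)\bigr).$$

*Proof.* See §A.2.

### 4.3 Lower Bound

Our main result is that no ensemble method improves on this dependence on $d$ and $K$.

**Theorem 8 (Lower Bound).** There is an absolute constant $q_0$ such that, for every prime $q\ge q_0$ and all integers $1\le d\le K\le q$, there is a family of model classes with the following properties.

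(a) Each class consists of $N=q^2$ regulators $s_{h+1}=f(s_h,a_h)+\mathcal N(0,I)$ and has eluder dimension at most $52d$. The horizon is $H=2$. The state dimension and $\log|\mathcal A|$ are $O(\log N)$.

(b) For every ensemble method with budget $B\le N^{1/8}$, there are a class in the family, a true model in that class, and a reward such that
$$\mathbb E[R(K)]\ge d^{1/3}K^{2/3}/1600.$$
On this instance, with probability at least $1/2$, no fitted model is optimistic until the agent has taken more than $d^{1/3}K^{2/3}/400$ actions that each forfeit reward $1/2$. Every model fitted before then has optimal value at most $V^*-\frac16(d/K)^{1/3}$.

(c) For every class in the family, every true model and every reward, optimistic planning has expected regret $O(\sqrt{dK}\log N)$.

*Proof.* See §A.3–A.5.

For a budget polynomial in $K$ and $\log N$, we can take $q$ polynomial in $K$. Theorems 7 and 8 then match up to a factor $O(\log^{5/3}K)$.

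**Intuition Behind the Lower Bound.** Under the cheap actions, the true model is indistinguishable from many other models, except at one hidden action. To single it out, the agent must either pay for expensive, weakly informative actions or get help from the priors. The class supports many more tasks than it has models. Real-valued priors, however they are chosen, carry too little usable information to help on most tasks.

**Both Restrictions Are Needed.** If one prior could depend on the reward, the choice $\rho(M)=-\max_\pi V^\pi(r,M)$ would implement optimistic planning with two calls per episode. The same would be possible if a loss could inspect every state-action pair.

**Corollary 9 (Ensembles Cannot Be Calibrated).** Consider a procedure with the access of Definition 2 and budget $B\le N^{1/8}$. Before each episode it outputs a kernel $\hat M_k$ and a function $\iota_k$ with values in $[0,1]$. Suppose that on the classes of Theorem 8, however the policies are chosen, with probability at least $1-1/K$,
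$$\mathrm{TV}\bigl(\hat M_k(\cdot\mid z),M^*(\cdot\mid z)\bigr)\le\iota_k(z)\ \text{ for all }k,z,\qquad\sum_{k,h}\iota_k(z_h^k)^2\le I_K.$$
Then $1+I_K=\Omega(d^{2/3}K^{1/3})$.

*Proof.* See §A.5.

In comparison, exact confidence widths give $I_K=O(d\log^2N)$ on these classes, by Lemma C.3.

## 5 A Generalization to Arbitrary Model Classes

We now remove the eluder dimension. Let $n^*(\epsilon)$ be the smallest number of episodes with which some algorithm, for every true model $M\in\mathcal M$, outputs $\hat M\in\mathcal B(M)$ with probability at least $0.95$. This algorithm knows $\mathcal M$ and is otherwise unrestricted.

**Algorithm 2.** Make two changes to Algorithm 1.

1. In each episode, each member independently draws a fresh prior $\rho$. The member is then sampled with probability proportional to $\exp\bigl((\beta\rho(M)-L_k(M))/2\bigr)$.
2. Planning is entropy-regularized with temperature $\tau$. That is, $\pi_{k,h}(a\mid s)\propto e^{Q_h(s,a)/\tau}$, where $V_{H+1}=0$ and
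$$Q_h=r+\lambda b_k+\bar M_kV_{h+1},\qquad V_h(s)=\tau\log\Bigl(\frac1{|\mathcal A|}\sum_ae^{Q_h(s,a)/\tau}\Bigr).$$

**Theorem 10 (Arbitrary Classes).** Let $\mathcal M$ be any finite class, assume Condition 3, and let $n\ge\max\{n^*(\epsilon),\epsilon^{-2}\}$ be an integer. Set $\lambda=10^5Hn$, $\tau=\epsilon/\log(2|\mathcal A|)$ and $m\ge\max\{5000\Lambda,\ 8\lambda H^3/\tau\}$. Then Algorithm 2 satisfies
$$\mathbb E\,\#\{k\le K:\mathrm{dist}(\bar M_k,M^*)>3\kappa\epsilon\}=O(H^2n\Lambda),\qquad \mathbb E[R(K)]=O(KH\kappa\epsilon+H^3n\Lambda).$$

*Proof.* See §B.1.

By Example 4, $\kappa=O(\log N)$ is always available. Ensemble disagreement thus nearly matches the strategy that runs the best model-learning algorithm for the class and then commits. Theorem 8 shows that, in the worst case, ensembles cannot beat the $K^{2/3}$ rate of that strategy.

## Appendix A. Proof of Main Results

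### A.1 Good Events and Consensus

Let $\mathcal G_k$ be the event that, for all $M\in\mathcal M$,
$$\sum_{z\in\mathcal D_k}D_z(M,M^*)\le\tfrac12\bigl(L_k(M)-L_k(M^*)\bigr)+\Lambda,\tag{1}$$
and let $\mathcal G=\bigcap_k\mathcal G_k$. For fixed $M$, the running product of $e^{D_z(M,M^*)}\sqrt{M(s'\mid z)/M^*(s'\mid z)}$ over the observed transitions is a supermartingale, because $(1-x)e^x\le1$. Ville's inequality and a union bound give $\mathbb P(\mathcal G^c)\le Ne^{-\Lambda}=1/(20K)$. Define
$$w_k(z)=\max\Bigl\{D_z(M,M^*):M\in\mathcal M,\ \sum_{z'\in\mathcal D_k}D_{z'}(M,M^*)\le5\Lambda\Bigr\}.$$

**Proof of Lemma 6.** On $\mathcal G$, inequality (1) and the definition of $M_j^k$ give
$$-2\Lambda\le L_k(M_j^k)-L_k(M^*)\le\beta\bigl(\rho_j(M_j^k)-\rho_j(M^*)\bigr)\le 8\Lambda.$$
Using (1) again, we obtain
$$\rho_j(M_j^k)\ge\rho_j(M^*)-\tfrac14,\qquad D_z(M_j^k,M^*)\le w_k(z)\ \text{ for all }z.\tag{2}$$

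By Condition 3, except with probability $N(7/8)^m\le1/(20K)$, every $M_0\in\mathcal M$ with $\mathrm{dist}(M_0,M^*)>\kappa\epsilon$ has an index $j$ such that $\rho_j\le\rho_j(M^*)-1/2$ on $\mathcal B(M_0)$. By (2), $M_j^k\notin\mathcal B(M_0)$ for all $k$. Taking $M_0=M_1^k$ proves the lemma. ∎

### A.2 Regret Analysis

**Lemma A.1 (One Episode).** Let $M_1,\dots,M_m$ have mean $\bar M$ and disagreement $b$. Put $U=\max_\pi V^\pi(b,\bar M)$ and $\mathrm{err}(z)=\frac1m\sum_jD_z(M_j,M^*)$.

(a) Let $\mathbb Q_M$ be the law of the transcript and output of any $n$-episode algorithm run in $M$. Then
$$\frac1m\sum_j\mathrm{TV}^2(\mathbb Q_{M_j},\mathbb Q_{\bar M})\le8nU.$$

(b) Suppose that $U>3H/\lambda$ or $\mathrm{dist}(\bar M,M^*)\le\Delta$. Let $\pi$ be $\zeta$-optimal for $r+\lambda b$ in $\bar M$, where $\zeta\le H$. Then
$$V^*-V^\pi(r,M^*)\le2H\Delta+\zeta+24H\lambda\,V^\pi(\mathrm{err},M^*),$$
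$$\mathbb 1\{\mathrm{dist}(\bar M,M^*)>\Delta\}\le24\lambda\,V^\pi(\mathrm{err},M^*).$$

*Proof.* (a) By convexity, $\frac1m\sum_jD_z(M_j,\bar M)\le b(z)$. Apply Lemma C.1 with the expectation taken under $\bar M$. Only the transitions contribute, and after averaging over $j$ each episode contributes at most $U$. Now use $\mathrm{TV}^2\le2D$.

(b) The triangle inequality gives $b\le4\,\mathrm{err}$, and convexity gives $D_z(\bar M,M^*)\le\mathrm{err}(z)$. Apply $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ to the trajectory densities, and then Lemma C.1:
$$V^\pi(b,\bar M)\le2V^\pi(b,M^*)+4HD_\pi(\bar M,M^*)\le24H\,V^\pi(\mathrm{err},M^*).\tag{3}$$

Suppose $U>3H/\lambda$. Then $H+\lambda V^\pi(b,\bar M)\ge\lambda U-\zeta>2H$, so $\lambda V^\pi(b,\bar M)>H$. Both claims follow from (3).

Otherwise $\mathrm{dist}(\bar M,M^*)\le\Delta$, and the second claim is trivial. For an optimal policy $\pi^*$ of $M^*$,
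$$V^*-V^\pi(r,M^*)\le2H\Delta+V^{\pi^*}(r,\bar M)-V^\pi(r,\bar M)\le2H\Delta+\zeta+\lambda V^\pi(b,\bar M).$$
Inequality (3) finishes the proof. ∎

**Proof of Theorem 7.** Work on the event from the proof of Lemma 6. Suppose $U\le3H/\lambda=\epsilon^2/(32m)$ in episode $k$. Lemma A.1(a) with $n=1$ gives $\mathrm{dist}(M_j^k,\bar M_k)\le\epsilon/2$ for all $j$. Lemma 6 then gives $\mathrm{dist}(\bar M_k,M^*)\le2\kappa\epsilon$.

Thus Lemma A.1(b) applies in every episode, with $\Delta=2\kappa\epsilon$ and $\zeta=0$. By (2), $\mathrm{err}\le w_k$. Since $w_k$ is determined before episode $k$, Lemma C.3 gives
$$\mathbb E[R(K)]\le H+4KH\kappa\epsilon+24H\lambda\,\mathbb E\sum_{k,h}w_k(z_h^k)\le H+4KH\kappa\epsilon+24H\lambda\Gamma.$$
This is the first bound. The second follows by substitution, using $R(K)\le KH$ when $\epsilon=1$. ∎

### A.3 The Hard Classes

**Construction.** Put $\eta=(d/K)^{1/3}\le1$ and $\Theta=\mathbb F_q^2$. A *task* $t$ is a polynomial over $\mathbb F_q$ of degree at most $5$, and $C_t\subset\Theta$ is its graph. There are $q^6$ tasks. Each curve $C_t$ has $q$ points, and two distinct curves share at most $5$ points.

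Give each $v\in\Theta$ a color $c(v)\in[d]$ that depends only on its first coordinate, as evenly as possible. Each curve then has at most $2q/d$ points of any color.

Choose unit vectors $(u_v)_{v\in\Theta}$ with pairwise distances at least $1$, and a unit vector $u_\circ$ orthogonal to all of them. By Hoeffding's inequality for random sign vectors, dimension $\lceil16\log N\rceil+1$ suffices. This Euclidean space is $\mathcal S$, and $s_1=0$.

An action is a triple $(t,x,i)$, where $t$ is a task, $x\in[q]$ and $i\in[d]$. We call $(t,x)$ its *slot* and $i$ its color. A class is specified by bits $X_{v,t,x}$, defined for $v\in C_t$. When $X_{v,t,x}=1$, we say that $v$ has a *mark* at the slot $(t,x)$. Model $v$ moves to $f_v(a)+\mathcal N(0,I)$ from every state, where
$$f_v(t,x,i)=\begin{cases}0&\text{if }i\ne c(v),\\ \eta\,u_v&\text{if }i=c(v),\ v\notin C_t,\\ \eta\,X_{v,t,x}\,u_\circ&\text{if }i=c(v),\ v\in C_t.\end{cases}$$

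Call $X$ *regular* if each task carries at most $6$ marks in total. The family in Theorem 8 consists of the classes with regular $X$. The reward of task $t$ is
$$r_t\bigl(s,(t',x,i)\bigr)=\tfrac12\mathbb 1\{t'=t\}+\tfrac12\mathbb 1\{\langle s,u_\circ\rangle>0\}.$$
Actions with $t'\neq t$ are called *costly*.

**Proof of Theorem 8(a).** Only the eluder dimension needs proof. Subsequences of eluder sequences are eluder sequences. It therefore suffices to bound by $52$ the length of an eluder sequence whose actions have a single color $i$. On such actions, all models of other colors behave like one unmarked point that lies on every curve. We merge them into this point, so that two curves now share at most $6$ points.

Distinct means are at distance between $\eta$ and $2\eta$, and $D(\mathcal N(y,I),\mathcal N(y',I))=1-e^{-\|y-y'\|^2/8}$. Hence all nonzero values of $D_z$ are within a factor $4$ of each other. Each witness pair in Definition 1 therefore differs on at most three earlier terms. Greedily split the sequence into four subsequences, in each of which every witness pair agrees on all earlier terms.

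Consider one such subsequence. Each action partitions the points according to their mean, and no partition can occur twice. By regularity, a task induces at most $7$ partitions, so the first $8$ terms involve two tasks. Distinct points that agree on an action of task $t$ both lie on $C_t$. All later witness pairs thus lie in a fixed set of at most $6$ points. Each later term strictly refines the common partition of this set, so there are at most $5$ later terms. The total length is at most $4(8+5)=52$. ∎

### A.4 Priors Cannot Locate the True Model

Let $n_0=\lfloor d/(400\eta^2)\rfloor$. A run of the agent *exposes* $v$ if one of the following occurs.

- **(E1)** A training call returns $v$.
- **(E2)** An action whose slot is marked for $v$ is executed or listed in a call.
- **(E3)** More than $\eta^{-2}$ of the first $n_0$ executed costly actions have color $c(v)$.

In the *null run* for task $t$, the reward is $r_t$ and calls are answered from the class $X$, but every observed next state is pure noise $\mathcal N(0,I)$. Call $(v,t)$ *critical* if task $t$ carries exactly one mark and this mark belongs to $v$.

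**Lemma A.2 (Exposure).** For every ensemble method with budget $B\le q^{1/4}$, there are a regular $X$ and a critical pair $(v,t)$ such that the null run for $t$ exposes $v$ with probability at most $1/20$.

*Proof.* Draw the bits $X_{v,t,x}$ independently with mean $q^{-3}$. Fix the agent's randomness and the observation noise. Regard the priors as a vector $\boldsymbol\rho\in\mathbb R^{BN}$.

For $v\in C_t$, let $Y_{v,t}$ indicate that $v$ has a mark in task $t$ and is exposed in the null run for $t$. Let $W(X,\boldsymbol\rho)=\sum_{v,t}Y_{v,t}$. We first show that
$$\mathbb E_X\Bigl[\mathbb 1\{X\text{ regular}\}\max_{\boldsymbol\rho}W(X,\boldsymbol\rho)\Bigr]\le q^5/80.\tag{4}$$

*Step 1: erase the marks of one model.* Fix $v$ and condition on the marks of all other models. The *blind run* for $t$ is the null run with the same $\boldsymbol\rho$, but with all marks of $v$ erased. Let $\mathcal Z_t$ be the set of slots that it executes or lists, so $|\mathcal Z_t|\le B$. Let $I_t$ indicate that (E1) or (E3) occurs in it.

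The null and blind runs coincide until a call returns $v$ or a slot marked for $v$ is used. Hence the null run exposes $v$ exactly when $I_t=1$ or $\mathcal Z_t$ contains a slot marked for $v$. Call the collection $(I_t,\mathcal Z_t)_{t:\,v\in C_t}$ the *pattern* of $\boldsymbol\rho$. The set of possible patterns does not depend on the marks of $v$.

*Step 2: count the patterns.* A blind run for a given task is determined by the sequence of returned indices. As $\boldsymbol\rho$ varies, at most $N^B$ different calls can therefore arise for that task. The answer to a call is determined by the signs of at most $N^2$ affine functions of $\boldsymbol\rho$.

The pattern is thus determined by the signs of $F\le q^5N^{B+2}$ affine functions on $\mathbb R^{BN}$. These have at most $\sum_{i\le BN}2^i\binom Fi\le(2F+1)^{BN}$ sign vectors, by the standard count of faces of a hyperplane arrangement. So the number $\Xi$ of patterns satisfies $\log\Xi=O(B^2q^2\log q)$.

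*Step 3: concentration for one pattern.* Fix a pattern. Among the tasks whose curves contain $v$, draw an edge from $t$ to $t'\neq t$ if $\mathcal Z_t$ contains a slot of $t'$. Out-degrees are at most $B$, so every subgraph has a vertex of total degree at most $2B$. These tasks can therefore be split into $2B+1$ independent sets, in a way that depends only on the pattern.

Let $E_{v,t}$ indicate that $I_t=1$ or that $\mathcal Z_t$ contains a slot of a task other than $t$ that is marked for $v$. Fix one independent set $\mathcal I$, and condition on the marks of $v$ in the tasks outside $\mathcal I$.

For $t\in\mathcal I$, the value $E_{v,t}$ is now fixed, and $Y_{v,t}$ depends only on the marks of $v$ in task $t$. If $E_{v,t}=1$, then $Y_{v,t}=1$ requires a mark among $q$ slots. If $E_{v,t}=0$, it requires a mark among at most $B$ slots. So $(Y_{v,t})_{t\in\mathcal I}$ are independent Bernoulli variables with means at most
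$$\nu_{v,t}=q^{-2}E_{v,t}+Bq^{-3}.$$
Since $\mathbb Ee^Y\le e^{2\mathbb EY}$ for a Bernoulli variable $Y$,
$$\mathbb E\exp\sum_{t\in\mathcal I}(Y_{v,t}-2\nu_{v,t})\le1.$$
Let $S_v$ be the maximum of $0$ and of these sums, over all patterns and their independent sets. Jensen's inequality gives
$$\mathbb ES_v\le\log\bigl(1+(2B+1)\Xi\bigr)=O(B^2q^2\log q).$$

*Step 4: sum over the models.* For every $\boldsymbol\rho$,
$$W(X,\boldsymbol\rho)\le(2B+1)\sum_vS_v+2\sum_t\sum_{v\in C_t}\nu_{v,t}.$$
If $E_{v,t}=1$, then the null run for $t$ exposes $v$. For regular $X$, this run exposes at most $B$ models by (E1) and at most $6B$ by (E2). It exposes at most $n_0\eta^2\cdot2q/d\le q/200$ points of $C_t$ by (E3). Hence
$$2\sum_t\sum_{v\in C_t}\nu_{v,t}\le2q^4(7B+q/200)+2Bq^4=q^5/100+16Bq^4.$$
The left side of (4) is thus at most $q^5/100+O(B^3q^4\log q)$. Since $B\le q^{1/4}$, this proves (4) for $q\ge q_0$.

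*Step 5: select the instance.* The number $J$ of critical pairs is binomial, with $q^6$ trials and success probability $q^{-1}(1-q^{-3})^{q^2-1}$. Thus $\mathbb EJ\ge q^5/2$ and $\mathbb EJ^2\le2q^{10}$. Also
$$\mathbb P(X\text{ is not regular})\le q^6\binom{q^2}{7}q^{-21}\le1/q.$$
By Cauchy–Schwarz, $\mathbb E[J\,\mathbb 1\{X\text{ regular}\}]\ge q^5/4$ for $q\ge32$.

Bound (4) is uniform in $\boldsymbol\rho$. We may therefore insert the method's priors for each class $X$, and average over them, the agent's randomness and the noise. The resulting weighted average of exposure probabilities, over regular $X$ and critical pairs, is at most $(q^5/80)/(q^5/4)=1/20$. ∎

### A.5 Regret Lower Bound

**Proof of Theorem 8(b).** Take $X,v,t$ from Lemma A.2. Let $v$ be the true model and $r_t$ the reward. Stop the run when $v$ is exposed, when the $(n_0+1)$-st costly action is selected, or at the end, whichever comes first. If an action triggers the stop, its outcome is not included.

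Before the stop, the non-costly actions have mean zero under $v$, since $v\in C_t$ and their slots are unmarked for $v$. Actions with color other than $c(v)$ also have mean zero. At most $\eta^{-2}$ observations remain, each with a mean of norm at most $\eta$.

Let $\mathrm{LR}$ be the likelihood ratio of the stopped true run to the stopped null run. Under the null law, $\mathrm{LR}^2\exp(-\sum\|f_v(a)\|^2)$ has mean one, where the sum runs over the observed transitions. Hence $\mathbb E_{\rm null}[\mathrm{LR}^2]\le e$. By Cauchy–Schwarz, the true run is stopped by exposure with probability at most $\sqrt{e/20}<1/2$.

Let $\Phi$ be the standard normal distribution function. We have $V^*=1+\Phi(\eta)/2$, and
$$\mathbb E[R(K)]=\mathbb E\Bigl[\tfrac12\#\{\text{costly actions}\}+\tfrac12\sum_k\bigl(\Phi(\eta)-\Phi(\langle f_v(a_1^k),u_\circ\rangle)\bigr)\Bigr].$$
All terms are nonnegative, and $(\Phi(\eta)-\frac12)/2\ge\eta/6$ for $\eta\le1$. With probability at least $1/2$, either more than $n_0$ costly actions are executed, or no slot marked for $v$ is ever executed. Therefore
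$$\mathbb E[R(K)]\ge\frac12\min\Bigl\{\frac{n_0+1}2,\frac{K\eta}6\Bigr\}\ge\frac{d^{1/3}K^{2/3}}{1600}.$$

On the same event, $v$ is not returned before the $(n_0+1)$-st costly action. No other model has a mark in task $t$, so every other model has optimal value $5/4\le V^*-\eta/6$. ∎

**Proof of Theorem 8(c).** Optimistic planning maximizes $V^\pi(r,M)$ over $\pi$ and over $\{M:L_k(M)\le\min L_k+2\Lambda\}$. On $\mathcal G$, this set contains $M^*$, and by (1) its elements satisfy $D_z(M,M^*)\le w_k(z)$. By Lemma C.1, the regret of episode $k$ is then at most $H\sqrt{8V^{\pi_k}(w_k,M^*)}$. Cauchy–Schwarz and Lemma C.3, with $52d$ in place of $d$, bound the expected regret by $H+H\sqrt{8K\Gamma}=O(\sqrt{dK}\log N)$. ∎

**Proof of Corollary 9.** Let $\pi_k$ maximize $V^\pi(r+H\iota_k,\hat M_k)$. This defines an ensemble method. Suppose the error bars are valid. By coupling, the total variation distance between the trajectory laws of any $\pi$ in $\hat M_k$ and in $M^*$ is at most both $V^\pi(\iota_k,\hat M_k)$ and $V^\pi(\iota_k,M^*)$. Hence
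$$V^*\le V^{\pi_k}(r+H\iota_k,\hat M_k)\le V^{\pi_k}(r,M^*)+(H^2+2H)V^{\pi_k}(\iota_k,M^*).$$
Since $H=2$, Cauchy–Schwarz gives $\mathbb E[R(K)]=O(1+\sqrt{KI_K})$. Comparing with Theorem 8(b) proves the claim. ∎

## Appendix B. Proof of Result in §5 and of the Examples

### B.1 Regret Analysis

Let $p_{k,\rho}$ be the sampling distribution in episode $k$ under the prior $\rho$. Given the past, the members are i.i.d. from $\mathbb E_\rho\,p_{k,\rho}$.

*Step 1: the members do not cluster far from the truth.* Condition on a past in $\mathcal G_k$, and let $\mathrm{dist}(M_0,M^*)>\kappa\epsilon$. When $\rho$ satisfies the inequality of Condition 3 for $(M^*,M_0)$, comparison with the weight of $M^*$ gives
$$p_{k,\rho}(\mathcal B(M_0))\le Ne^{\Lambda-\beta/4}\le1/20.$$
So each member lies in $\mathcal B(M_0)$ with probability at most $1-\frac18\cdot\frac{19}{20}<0.89$. By Hoeffding's inequality and $m\ge5000\Lambda$, except with probability $1/(20K)$, no such ball contains more than $0.9m$ members. With the failure of $\mathcal G_k$ included, the exceptional episodes have expected number at most $1$.

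*Step 2: small disagreement certifies the mean model.* Consider a non-exceptional episode with $U\le3H/\lambda$. Then $8nU<40^{-2}$. Take an $n$-episode algorithm as in the definition of $n^*(\epsilon)$, with output $\hat M\in\mathcal M$. When it is run in $M_j^k$, we have $M_j^k\in\mathcal B(\hat M)$ with probability at least $0.95$.

By Lemma A.1(a), when it is run in $\bar M_k$, the expected fraction of members in $\mathcal B(\hat M)$ is at least $0.95-1/40>0.9$. So some ball $\mathcal B(M_0)$ contains more than $0.9m$ members. Step 1 gives $\mathrm{dist}(M_0,M^*)\le\kappa\epsilon$.

Now fix any policy and apply Lemma A.1(a) with one episode. Some member of this ball has a trajectory law within total variation $\sqrt{8U/0.9}\le n^{-1/2}\le\epsilon$ of that of $\bar M_k$. Hence $\mathrm{dist}(\bar M_k,M^*)\le(\kappa+2)\epsilon\le3\kappa\epsilon$.

The soft policy maximizes the return minus an entropy penalty that lies in $[0,\tau H\log|\mathcal A|]$. Lemma A.1(b) therefore applies in every non-exceptional episode, with $\Delta=3\kappa\epsilon$ and $\zeta=H\epsilon$. Both claims of the theorem follow once we show that
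$$\sum_k\mathbb E\,V^{\pi_k}(\mathrm{err}_k,M^*)=O(H\Lambda),\tag{5}$$
where $\mathrm{err}_k$ is the function $\mathrm{err}$ of episode $k$.

*Step 3: the planner does not overfit one member.* Replace $M_j^k$ by an independent copy $M'$. This changes $b_k$ by at most $2/m$, and $\bar M_k$ by at most $1/m$ in total variation. The soft values lie in $[0,2\lambda H]$, and the soft maximum is nonexpansive. By backward induction, each $Q_h$ changes by at most $4\lambda H^2/m$.

The product $\prod_h\pi_{k,h}(a_h\mid s_h)$ thus changes by a factor of at most $\exp(8\lambda H^3/(m\tau))\le e$. So does
$$D_\pi(M,M^*)=\frac12\int\prod_h\pi_h(a_h\mid s_h)\Bigl(\prod_h\sqrt{M(s_{h+1}\mid z_h)}-\prod_h\sqrt{M^*(s_{h+1}\mid z_h)}\Bigr)^2$$
for every fixed $M$. Exchanging $M_j^k$ and $M'$ gives $\mathbb ED_{\pi_k}(M_j^k,M^*)\le e\,\mathbb ED_{\pi_k}(M',M^*)$. By Lemma C.2,
$$\mathbb E\,V^{\pi_k}(\mathrm{err}_k,M^*)\le4eH\;\mathbb E\,\mathbb E_\rho\,\mathbb E_{M\sim p_{k,\rho}}D_{\pi_k}(M,M^*),\tag{6}$$
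where $\rho$ is independent of the run.

*Step 4: sum the errors.* Fix $\rho$ and put
$$\Psi_k=\sum_M\exp\bigl((\beta\rho(M)-L_k(M)+L_k(M^*))/2\bigr).$$
Then $\log\Psi_1\le5\Lambda$ and $\Psi_k\ge1$ for all $k$. Given the past and $\pi_k$, the mean of $\Psi_{k+1}/\Psi_k$ is $1-\mathbb E_{M\sim p_{k,\rho}}D_{\pi_k}(M,M^*)$. Using $\log x\le x-1$ and telescoping,
$$\sum_k\mathbb E\,\mathbb E_{M\sim p_{k,\rho}}D_{\pi_k}(M,M^*)\le5\Lambda.$$
Averaging over $\rho$ and applying (6) proves (5). ∎

### B.2 Verification of Examples

**Example 4.** Put $\omega_c=e^{-\mathrm{dist}(M_0,c)/(4\epsilon)}$ and $\omega=\sum_c\omega_c\ge1$. By the Gumbel-max identity, $c$ wins at $M_0$ with probability $\omega_c/\omega$. It wins by a margin above $1/2$ with probability
$$\frac{e^{-1/2}\omega_c}{e^{-1/2}\omega_c+\omega-\omega_c}\ge\frac{e^{-1/2}\omega_c}\omega.$$
Within $\mathcal B(M_0)$, each score differs from its value at $M_0$ by at most $1/4$. So $\mathrm{ctr}$ is constant on this ball with probability at least $e^{-1/2}>0.6$.

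The same identity shows that $\mathrm{dist}(M_0,\mathrm{ctr}(M_0))>4\epsilon\log(20N)$ has probability at most $1/20$, and likewise for $M$. Since $\mathrm{dist}(M,M_0)>8\epsilon\log(20N)$, with probability at least $1/2$ the ball has a single center that differs from $\mathrm{ctr}(M)$. The two bits then take the required values with probability $1/4$. ∎

**Example 5.** Let $A(\theta)$ be the argument of the cosine, and let $\mathrm{dist}(M_\theta,M_{\theta_0})>\kappa\epsilon$. Modulo $2\pi$, $A(\theta_0)$ is uniform and independent of $g$. The difference $A(\theta)-A(\theta_0)$ is Gaussian with standard deviation at least $4$. Its density modulo $2\pi$ is therefore at least $(1-2\sum_{j\ge1}e^{-8j^2})/(2\pi)\ge0.99/(2\pi)$. So $\cos A(\theta)\ge1/2$ and $\cos A(\theta_0)\le0$ hold together with probability at least $0.99/6$.

On $\mathcal B(M_{\theta_0})$, the phase differs from $A(\theta_0)$ by at most $\|g\|/(100\sqrt p)$, whose mean is at most $0.01$. The cosine thus changes sign on the ball with probability at most $0.01$. With probability at least $0.99/6-0.01>1/8$, we have $\rho(M_\theta)=1$ and $\rho\le1/2$ on the ball. ∎

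## Appendix C. Auxiliary Lemmas

These lemmas are known. We include short proofs in our notation.

**Lemma C.1 (Subadditivity; Jayram, 2009).** Let $P$ and $P'$ be laws of a finite sequence with conditional laws $p_i$ and $p_i'$. Then $D(P,P')\le4\,\mathbb E_P\sum_iD(p_i,p_i')$.

*Proof.* Pad the length to a power of two. Let $P_S$ use $p_i'$ for $i\in S$ and $p_i$ otherwise. Then $D(P,P_{\{i\}})=\mathbb E_PD(p_i,p_i')$. For disjoint $S$ and $T$, the densities satisfy $P_SP_T=P\,P_{S\cup T}$, so $D(P_S,P_T)=D(P,P_{S\cup T})$.

Since $\sqrt D$ is a Hilbert-space distance, every partition into $n$ blocks $S_1,\dots,S_n$ satisfies
$$\sum_{i<j}D(P_{S_i},P_{S_j})\le n\sum_iD(P,P_{S_i}).$$
A uniform perfect matching contains each pair with probability $1/(n-1)$. So some pairing of the blocks multiplies $\sum_iD(P,P_{S_i})$ by at most $n/(n-1)$. Start from singletons, iterate, and use $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

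**Lemma C.2 (Foster et al., 2021).** We have $\mathbb E^{\pi,M^*}\sum_hD_{z_h}(M,M^*)\le4HD_\pi(M,M^*)$.

*Proof.* Let $\mu^*$ and $\mu$ be the laws of $z_h$ under $M^*$ and $M$. By the triangle and data-processing inequalities, the $h$-th term satisfies
$$D(\mu^*\otimes M^*,\mu^*\otimes M)\le2D(\mu^*\otimes M^*,\mu\otimes M)+2D(\mu,\mu^*)\le4D_\pi(M,M^*).\qquad∎$$

**Lemma C.3 (Russo and Van Roy, 2013; Osband and Van Roy, 2014).** If the eluder dimension is at most $d$, then $\sum_{k,h}w_k(z_h^k)\le\Gamma$.

*Proof.* Fix $u\ge1/(KH)$, and process in order the visits with $w_k(z_h^k)>u$. Let $M$ attain $w_k(z_h^k)$. Place the visit in the first bucket, possibly empty, over which $\sum_zD_z(M,M^*)\le u$.

At most $H-1$ rejected buckets contain a visit from episode $k$. At most $5\Lambda/u$ other buckets are rejected, by the definition of $w_k$. Each bucket is an eluder sequence, so at most $d(5\Lambda/u+H)$ visits have $w_k(z_h^k)>u$. Integrate this count over $u\in[1/(KH),1]$, and use the trivial count $KH$ for smaller $u$. ∎
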